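# Sensor Switching Control of LQG Systems with Bounded or Logarithmic Total Watermark Energy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dynamic watermark of constant power has a cost that grows linearly with time. This paper determines how much watermarking a sensor switching controller needs in total. We consider a known linear Gaussian plant with quadratic cost, a set of vulnerable sensors, and a possibly empty set of secure sensors from which the plant is detectable. The attacker is causal and sees all true measurements but not the inputs. We require that no attack raise the expected $N$-step cost more than $O(\log N)$ above the cost attainable with the secure sensors alone. Apart from two equality cases, and LQG compensators with poles on the unit circle, there are three possibilities, separated by explicit $H_2$ norms. The least watermark energy, measured as excess cost without attack, is bounded, of order $\log N$, or of order $N$. In the logarithmic case, under a rank condition, the optimal constant is given by an $H_\infty$ extremal problem. Bounded energy can suffice even with no secure sensor, because an unstable compensator sustains a private signal at no further cost.

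**Index Terms**—Dynamic watermarking, observer switching control, finite sample tests, regret

## I. Introduction

A controller that acts on falsified measurements can damage the plant it regulates, and encryption does not help when the sensor itself is compromised. *Dynamic watermarking* answers this threat by adding a private signal to the input and checking that the reported measurements respond to it [2]–[5]. The signal also disturbs the plant, so its cost is paid whether or not an attack ever occurs.

### A. The Cost of Dynamic Watermarking

Mo and Sinopoli [2] introduced watermarking against replay attacks. They also observed that a replay is detected without a watermark when the LQG compensator is unstable. The trade-off between detection and average cost was developed in [3]. Satchidanandan and Kumar [4] treated arbitrary attacks on several classes of plants, and showed that an attack passing two asymptotic tests has zero power. General LTI plants under a parametric attack model were treated in [5].

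These watermarks have constant power, so their total cost is linear in time. Periodic [6] and parsimonious [7] schedules reduce the cost for specified attack models. Related work identifies the worst stealthy attacks on a fixed filter [8], [9], or uses trusted measurements to expose or bound such attacks [10]–[12].

### B. Observer Switching and Closed-Loop Guarantees

Hespanhol, Porter, Vasudevan, and Aswani [1] proposed to act on a detection by switching to a less accurate secure sensor. They designed finite sample tests with the aim of switching falsely only finitely often, and analyzed perturbation and replay attacks. The purpose of such a rule is to perform like the accurate sensor when it is honest, and no worse than the secure sensor when it is not. We ask how much watermarking this takes against arbitrary causal attacks. Unlike [1], we assume Gaussian noise and read both sets of sensors at all times.

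Let $\Delta>0$ be the cost per step that the vulnerable sensors save when honest. Section III defines two explicit numbers $d_2\le d_1$, which measure the damage from reversing the innovations that cannot be verified. Among policies whose worst-case cost is within $O(\log N)$ of the secure sensors' cost, the least watermark energy is as follows.

1. If $d_1<\Delta$, it is bounded.
2. If $d_2<\Delta<d_1$ and the compensator has no pole on the unit circle, it is of order $\log N$. Under a rank condition, the infimum of the leading constant is $2/\kappa^2$, where $\kappa$ is defined in (9).
3. If $\Delta<d_2$, it is of order $N$.

To our knowledge, neither the sufficiency of logarithmic energy against arbitrary attacks nor a matching lower bound was known.

The policy keeps an account of the cost it has saved. A large balance can absorb a long detection delay, so the watermark power is made inversely proportional to the balance. Suspicious data lower the balance, which strengthens the watermark well before a switch is needed.

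Several ideas are borrowed. Spending savings made against a baseline appears in conservative bandits [13]. The balance is updated in the manner of Kelly betting [14] and of continuation values in contract theory [15]. The sharp lower bound uses the change of measure of Lai and Robbins [16]. Sign reversal of innovations is from [8], and conditioning the watermark on the attacker's information is from [4]. Storing a message in the initial state of an unstable system is familiar from feedback coding [17].

### C. Outline

Section II gives notation and two lemmas, and Sect. III formulates the problem. Section IV proves two deterministic results, which Sect. V turns into finite sample tests and a switching policy. Section VI proves the lower bounds, and Sect. VII gives examples.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. Transfer functions $X(z)=\sum_kX_kz^k$ have real coefficients and are written in the delay variable. The convolution of $X$ with a sequence $f$ is $Xf$. We set $\langle X,Y\rangle=\sum_k\operatorname{tr}X_kY_k^\top$ and $\|X\|_2^2=\langle X,X\rangle$, and $\|X\|_\infty$ is the essential supremum of $\|X(z)\|$ on the unit circle. A *Schur function* is a matrix function that is analytic, with norm at most one, in the open unit disc.

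Sequences on $\{0,\dots,T-1\}$ are extended by zero, and
$$\rho_k(f,f')=\frac1T\sum_nf_nf_{n-k}'^\top,\qquad \langle f,f'\rangle_T=\operatorname{tr}\rho_0(f,f'),\qquad \|f\|_T^2=\langle f,f\rangle_T .$$
We call $f$ *white* if $\rho_0(f,f)-I$ and $\rho_k(f,f)$, for $1\le k\le\log T$, all have norm at most $T^{-1/8}$. The letter $c$ denotes positive constants, and $\lambda$ denotes constants in $(0,1)$. Both may change from line to line.

### B. A Maximum Principle and a Martingale Bound

**Lemma 1.** *Let $U$ be a square Schur function, $|z_0|<1$, and $f$ a complex vector. If $U(z_0)f=f$ or $U(z_0)^*f=f$, then $U(z)f=U(z)^*f=f$ throughout the disc.*

*Proof.* The function $f^*U(z)f$ attains its largest possible modulus $\|f\|^2$ at $z_0$, so it is constant. Equality in the Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 2.** *Let $f_n$ be $\mathcal G_n$-measurable for a filtration $(\mathcal G_n)$. Let $f_n'$ be $\mathcal G_{n+1}$-measurable, with $\mathbb E[f_n'|\mathcal G_n]=0$ and $\mathbb E[\|f_n'\|^2|\mathcal G_n]\le s^2$. Then*
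$$\mathrm P\big(\|f\|_T\le\alpha,\ \|\rho_0(f,f')\|>t\big)\le\alpha^2s^2/(t^2T).$$

*Proof.* Replace $f_n$ by zero from the first $n$ with $\sum_{k\le n}\|f_k\|^2>\alpha^2T$. Then apply Chebyshev's inequality in the Frobenius norm. ∎

## III. LTI System with Switching

### A. LTI Formulation

Consider the system
$$x_{n+1}=Ax_n+Bu_n+w_n,\qquad y_n=Cx_n+\zeta_n,\qquad \tilde y_n=y_n+\begin{bmatrix}v_n\\0\end{bmatrix},\tag{1}$$
with $x\in\mathbb R^p$, $u\in\mathbb R^q$, $y\in\mathbb R^m$, and $C=\begin{bmatrix}C_1^\top&C_2^\top\end{bmatrix}^\top$. The first block of sensors is vulnerable and the second is secure. The noises are independent zero-mean i.i.d. Gaussian sequences with covariances $\Sigma_W,\Sigma_\zeta\succ0$.

We assume that $(A,B)$ is stabilizable and $(A,C_2)$ is detectable. The secure block may be empty, in which case $A$ is stable. The initial state is independent of the noises and is $\mathcal N(0,\Sigma_X)$, where $\Sigma_X$ is the steady-state Kalman prediction error covariance for $(A,C)$.

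A *policy* chooses $u_n$ from $\tilde y_0,\dots,\tilde y_{n-1}$ and a private random seed, and does not depend on the horizon. An *attack* chooses $v_n$ as any measurable function of $y_0,\dots,y_n$ and its own independent seed. The attacker knows the model and the policy.

For $Q,R\succ0$, let $\Pi$ be the stabilizing solution of the control Riccati equation. Put $H=R+B^\top\Pi B$, $K=-H^{-1}B^\top\Pi A$, and $F=H^{1/2}K$. The cost under attack $v$ is
$$\mathcal J_N(v)=\mathbb E\Big[\sum_{n<N}(x_n^\top Qx_n+u_n^\top Ru_n)+x_N^\top\Pi x_N\Big].$$

### B. Observers and Watermark Energy

Let $S=(C\Sigma_XC^\top+\Sigma_\zeta)^{1/2}$, $\bar C=S^{-1}C$, and $L=A\Sigma_X\bar C^\top$. The Kalman predictor for the true measurements is
$$\hat x_{n+1}=A\hat x_n+Bu_n+L\epsilon_n,\qquad \epsilon_n=S^{-1}y_n-\bar C\hat x_n,\qquad \hat x_0=0 .$$
The innovations $\epsilon_n$ are i.i.d. $\mathcal N(0,I)$ and depend on neither the policy nor the attack. The error $x_n-\hat x_n$ is independent of $\epsilon_0,\dots,\epsilon_{n-1}$ and the seeds, which together determine $u_n$. Completing the square therefore gives
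$$\mathcal J_N(v)=\mathcal J_N^*+\mathbb E\sum_{n<N}\|\phi_n\|^2,\qquad \phi_n=H^{1/2}(u_n-K\hat x_n),\tag{2}$$
where $\mathcal J_N^*$ is the optimal attack-free cost.

The controller runs two observers. The first is the same predictor driven by $\tilde y$, with state $\tilde x_n$ and innovations $\tilde\epsilon_n$. The second, $\check x_n$, is the steady-state Kalman predictor for the secure block, with gain $L_2$ and $\check x_0=0$. The *secure mode* is $u_n=K\check x_n$.

Let $S_2$ be the secure rows of $S$. Put $A_2=A-L_2C_2$, which is stable, and $G=L-L_2S_2$. The differences $g=\hat x-\check x$ and $\tilde g=\tilde x-\check x$ satisfy
$$g_{n+1}=A_2g_n+G\epsilon_n,\qquad \tilde g_{n+1}=A_2\tilde g_n+G\tilde\epsilon_n .\tag{3}$$
Let $A_c=A+BK-L\bar C$ be the state matrix of the LQG compensator, and let $\bar B=BH^{-1/2}$. Define
$$D=zF(I-zA_2)^{-1}G,\quad \Theta=S_2+zC_2(I-zA_2)^{-1}G,\quad \Gamma=z\bar C(I-zA_c)^{-1}\bar B.\tag{4}$$
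In the secure mode $\phi=-Fg=-D\epsilon$. Its excess cost per step thus tends to $\Delta=\|D\|_2^2$, which we assume positive.

For any policy, we call $e_n=H^{1/2}(u_n-K\tilde x_n)$ its *watermark*. This includes every departure from the LQG law, switches among them. The *watermark energy* and the *attack regret* are
$$\mathcal E(N)=\mathcal J_N(0)-\mathcal J_N^*=\mathbb E_0\sum_{n<N}\|e_n\|^2,\qquad \mathcal R(N)=\sup_v\mathcal J_N(v)-\mathcal J_N^*-\Delta N,\tag{5}$$
where the subscript $0$ means no attack. Staying in the secure mode gives $\mathcal E(N)\le\Delta N$ and $\mathcal R(N)\le0$.

**Lemma 3.** *Let $a=\tilde\epsilon-\epsilon$. For every policy:*

*(a) Every attack satisfies $\phi=e+Da$ and $\Theta a=0$.*

*(b) For the attacker, observing $y$ is causally equivalent to observing $\epsilon+\Gamma e$. In particular, $a_n$ is a function of the attacker's seed and of $(\epsilon+\Gamma e)_k$ for $k\le n$.*

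*(c) The attacker can produce any sequence $a$ of the form in (b) that satisfies $\Theta a=0$.*

*Proof.* Let $\delta=\tilde x-\hat x=\tilde g-g$. Then
$$\delta_{n+1}=A\delta_n+La_n,\qquad \tilde y_n-y_n=Sa_n+C\delta_n.\tag{6}$$
The secure rows of (6), together with (3), give (a). Conversely, suppose $\Theta a=0$ and let $\delta_{n+1}=A_2\delta_n+Ga_n$. Then $S_2a_n+C_2\delta_n=0$, so the report defined by (6) changes only the vulnerable block and produces $a$. This proves (c).

For (b), let $\xi_{n+1}=A_c\xi_n+\bar Be_n$ with $\xi_0=0$, so that $\bar C\xi=\Gamma e$. The vector $x^\circ=\tilde x-\xi$ obeys $x^\circ_{n+1}=A_cx^\circ_n+LS^{-1}\tilde y_n$. Hence the attacker knows $x_n^\circ$, and by (6) it also knows $\delta_n$. Finally, $S^{-1}y_n=\bar C(x_n^\circ-\delta_n)+(\epsilon+\Gamma e)_n$. ∎

### C. Verifiable Subspaces

Let $\mathcal X_r$ be the reachable subspace of $(A_c,B)$. Let $\mathcal X_u$ be the spectral subspace of $A_c$ for the eigenvalues of modulus greater than one. Since $A_c-BK=A-L\bar C$ is stable, $\mathcal X_u\subset\mathcal X_r$. Choose a basis matrix $\Xi$ of $\mathcal X_u$, and write $A_c\Xi=\Xi\Lambda$ and $M=\bar C\Xi$.

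Let $\mathcal V_0\subset\mathbb R^m$ be spanned by the rows of the coefficients of $\Theta$, and define
$$\mathcal V_1=\mathcal V_0+\bar C\mathcal X_u,\qquad \mathcal V_2=\mathcal V_0+\bar C\mathcal X_r,\qquad d_i=4\|DP_i\|_2^2,\tag{7}$$
where $P_i$ is the orthogonal projection onto $\mathcal V_i^\perp$. We distinguish three cases.

- **Case 1:** $d_1<\Delta$.
- **Case 2:** $d_2<\Delta<d_1$, and $A_c$ has no eigenvalue on the unit circle.
- **Case 3:** $\Delta<d_2$.

Let $\mathcal U$ be the set of $m\times m$ Schur functions that fix every vector of $\mathcal V_1$. Define
$$d(U)=2\langle D(I-U),D\rangle\tag{8}$$
and, in Case 2,
$$\kappa=\inf\{\|(I-U)\Gamma\|_\infty:\ U\in\mathcal U,\ d(U)\ge\Delta\}.\tag{9}$$

A function $U$ represents an attack that filters the innovations by $U$ and adds noise to keep them i.i.d. Its damage per step is $d(U)$. Thus $\kappa$ measures the visibility of the best hidden attack that cancels the value of the vulnerable sensors.

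If $U$ fixes $\mathcal V_i$, then Lemma 1 gives $I-U=P_i(I-U)P_i$. Hence
$$d(U)\le d_i=d(I-2P_i).\tag{10}$$

## IV. Matrix Inequalities for General LTI Systems

We first find one watermark filter and one correlator that together bound the damage of every $U\in\mathcal U$.

**Proposition 1.** *In Case 2, $0<\kappa<\infty$. For each $\kappa'\in(0,\kappa)$ there are $\mu,\mu_0>0$ and polynomial matrices $\Phi,\Upsilon$ with $\|\Phi\|_2,\|\Upsilon\|_2\le1$, such that $\Psi=\Gamma\Phi$ is a polynomial and*
$$d(U)+\mu\Big(1-\frac{\langle(I-U)\Psi,\Upsilon\rangle}{\kappa'}\Big)\le\Delta-\mu_0\qquad\text{for all }U\in\mathcal U.\tag{11}$$
*In Case 1, (11) holds with $\Phi=\Upsilon=0$, $\kappa'=1$, and $\mu=\mu_0=(\Delta-d_1)/2$.*

*Proof.* Case 1 follows from (10). In Case 2, the set $\mathcal U'=\{U\in\mathcal U:d(U)\ge\Delta\}$ contains $I-2P_1$, and it is convex and weak-\* compact. So the infimum in (9) is finite and attained.

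Suppose it were zero, and let $\chi(z)=\det(I-zA_c)$. A minimizer makes the bounded analytic function $(I-U)\chi\Gamma$ vanish on the circle, and hence in the disc. By Lemma 1, $U$ then fixes the range of $\Gamma(z)$ for all small $z$. These ranges span the complexification of $\bar C\mathcal X_r$. So $U$ fixes $\mathcal V_2$, and (10) gives $d(U)\le d_2<\Delta$, a contradiction.

Fix $\kappa''\in(\kappa',\kappa)$. The set $\{(I-U)\Gamma:U\in\mathcal U'\}$ is disjoint from the closed ball of radius $\kappa''$ in $L^\infty$. Both sets are convex and weak-\* compact. By the Hahn–Banach theorem there is a function $Y$, whose trace norm has mean one on the circle, such that $\langle(I-U)\Gamma,Y\rangle>\kappa''$ on $\mathcal U'$.

The polar decomposition gives $Y=\Upsilon\Phi^*$, with $\Phi=(Y^*Y)^{1/4}$ and $\|\Phi\|_2=\|\Upsilon\|_2=1$. Approximate $\Upsilon$ in $L^2$ by a trigonometric polynomial. Approximate $\Phi$ by $\chi$ times a trigonometric polynomial, which is possible because $\chi$ has no zero on the circle. Normalize both, and multiply them by a common power of $z$. Now $\Phi,\Upsilon,\Psi$ are polynomials, and $\ell(U):=\langle(I-U)\Psi,\Upsilon\rangle>\kappa'$ on $\mathcal U'$.

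The compact convex set $\{(d(U),\ell(U)):U\in\mathcal U\}$ therefore misses the quadrant $\{d\ge\Delta,\ \ell\le\kappa'\}$. Strict separation gives $\alpha_1,\alpha_2\ge0$ with
$$\alpha_1(\Delta-d(U))+\alpha_2(\ell(U)-\kappa')>0\quad\text{on }\mathcal U.$$
By compactness we may take both coefficients positive, and the left side is bounded away from zero. Dividing by $\alpha_1$ gives (11) with $\mu=\alpha_2\kappa'/\alpha_1$. ∎

Next we reduce arbitrary data sequences to $\mathcal U$. Let $\Theta'=\det(I-zA_2)\Theta$, which is a polynomial of degree at most $p$.

**Definition 1.** A pair $(r,\tilde r)$ of length $T$, with $a=\tilde r-r$, is *typical* if:

1. $r$ and $\tilde r$ are white, and $\max_n\|r_n\|\le T^{1/4}$;
2. $(\Theta'a)_n=0$ for $p\le n<T$;
3. $\|\rho_{-k}(a,r)\|\le T^{-1/8}$ for $1\le k\le\log T$;
4. $\|\sum_{k\ge0}\rho_k(a,r)M\Lambda^{-k}\|\le2T^{-1/8}$.

**Proposition 2.** *Every sequence of typical pairs with $T\to\infty$ has a subsequence along which, for some $U\in\mathcal U$,*
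$$\rho_k(\tilde r,r)\to U_k\ \ (k\in\mathbb Z),\qquad \|Da\|_T^2\to d(U).$$

*Proof.* The correlations are uniformly bounded, so along a subsequence they converge to matrices $U_k$. For finitely supported vector sequences $\alpha,\beta$, whiteness and the Cauchy–Schwarz inequality give
$$\Big|\sum_{i,j}\alpha_i^\top U_{j-i}\beta_j\Big|\le\|\alpha\|_{\ell^2}\|\beta\|_{\ell^2}.$$
Conditions 1 and 3 give $U_k=0$ for $k<0$. Hence $U$ is a Schur function. Put $V=U-I$, so that $\rho_k(a,r)\to V_k$.

By condition 2, the sum $\frac1T\sum_n(\Theta'a)_nr_{n-k}^\top$ has at most $2p$ nonzero terms, and by condition 1 each contributes $O(T^{-1/4})$. Thus $\Theta'V=0$, and so $U(z)^*\Theta(z)^*=\Theta(z)^*$ in the disc. By Lemma 1, $U$ fixes $\mathcal V_0$.

Condition 4 gives $\sum_kV_kM\Lambda^{-k}=0$. Take a complex basis $f_1,f_2,\dots$ in which $\Lambda^{-1}$ is upper triangular, with diagonal entries $z_j$ in the disc. Suppose $VMf_i\equiv0$ for $i<j$. Applying the identity to $f_j$ gives $V(z_j)Mf_j=0$, and Lemma 1 gives $VMf_j\equiv0$. By induction $U$ fixes $\bar C\mathcal X_u$, so $U\in\mathcal U$.

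Finally, $\|Da\|_T^2=\sum_{i,j}\operatorname{tr}(D_i\rho_{j-i}(a,a)D_j^\top)$ and $\rho_k(a,a)\to-V_k-V_{-k}^\top$. Dominated convergence gives the limit $d(U)$. ∎

## V. Finite Sample Tests and the Switching Policy

Throughout this section we are in Case 1 or Case 2. We fix the objects of Proposition 1 and a small step size $h>0$. Constants $c$ do not depend on $h$, while constants $c_h$ may. Limits are taken as $T\to\infty$ with $h$ fixed, uniformly over attacks and histories.

### A. Tests over One Epoch

An *epoch* starts with a *credit* $b>0$ and lasts $T=\lceil hb/\mu\rceil$ steps, which we number from $0$. Its history $\mathcal H$ consists of all earlier innovations, all earlier draws of the controller, and the attacker's seed. We work conditionally on $\mathcal H$, and filters start at rest at time $0$. The controller draws two independent keys.

The first key is $\theta_n\sim\mathcal N(0,\sigma^2I_q)$, i.i.d. for $0\le n<T-k_0$. Here $k_0$ bounds the degrees of $\Phi,\Psi,\Upsilon$, and
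$$\sigma^2=h/(\kappa'^2T).$$
It produces the watermark $\Phi\theta$, whose expected energy is at most $h/\kappa'^2$.

The second key is $\nu_n\sim\mathcal N(0,T^{-1/2}I)$, i.i.d. for $p\le n<T$, with the dimension of $\mathcal X_u$. Put $\psi=\sum_t\Lambda^{p-t}\nu_t$. Let $e'_0,\dots,e'_{p-1}$ be a fixed linear function of $\psi$ that steers $(A_c,\bar B)$ from $0$ to $\Xi\psi$, and let $e_n'=0$ afterwards. The expected energy of $e'$ is at most $cT^{-1/2}$. For $n\ge p$ we have $(\Gamma e')_n=\sum_tM\Lambda^{n-t}\nu_t$. Hence, for all $n$,
$$(\Gamma e')_n=s_n+(\text{a function of the }\nu_t\text{ with }t<n),\qquad s_n=\sum_{t\ge n}M_{n,t}\nu_t,\tag{12}$$
where $\|M_{n,t}\|\le c\lambda^{t-n}$, and $M_{n,t}=M\Lambda^{n-t}$ when $n\ge p$. In this way the unstable modes release the key gradually, with no further input.

To discard a large initial discrepancy between the observers, put
$$e''_n=-FA_2^n\tilde g_0\,\mathbf 1\{\|\tilde g_0\|>T^{1/4}\}.$$
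Define $r=\epsilon+\Psi\theta$ and $\tilde r=\tilde\epsilon+\Psi\theta$. The controller knows $\tilde r$. As long as $\sum_{k<n}\|\tilde r_k\|^2\le2mT$, it applies
$$u_n=K\tilde x_n+H^{-1/2}(\Phi\theta+e'+e'')_n.\tag{13}$$
Otherwise it *aborts*, and uses the secure mode for the rest of the epoch.

The epoch *passes* if $\tilde r$ is white and $\sqrt T\|\rho_0(\tilde r,\nu)\|\le T^{-1/8}$. Its score is
$$Z=\frac h2-\frac h{\kappa'}\hat\ell,\qquad \hat\ell=\langle\Psi,\Upsilon\rangle-\sigma^{-2}\langle\tilde r,\Upsilon\theta\rangle_T .$$
Let $\bar Z$ be $Z$ clipped to $[-\frac12,\frac12]$. The new credit is $b'=b\exp(\bar Z)$ after a pass, and $b'=b\exp(-1)$ after a failure.

An aborted epoch fails. The pass event and $b'$ are therefore unchanged if (13) is applied throughout. We analyze them in that unaborted system.

**Proposition 3.** *Without attack, an epoch passes with probability $1-o(1)$. Under any attack, the probability that it passes while $(r,\tilde r)$ is not typical is $o(1)$.*

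*Proof.* We have $\mathbb E\|\Psi\theta\|_T^2\le c_h/T$. Hence, with probability $1-o(1)$, $r$ is white and $\max_n\|r_n\|\le T^{1/4}$. Since $r$ is independent of $\nu$, we also have $\sqrt T\rho_0(r,\nu)=O_P(T^{-1/4})$. This proves the first claim.

For the second claim, we may assume that $r$ and $\tilde r$ are white, so that $\|a\|_T\le c$. Condition 2 follows from Lemma 3(a). For $k\ge1$, the vector $a_n$ is determined by $\mathcal H$, the keys, and the innovations before time $n+k$. Lemma 2, a union bound over $k\le\log T$, and the bound on $\Psi\theta$ then give condition 3 with probability $1-o(1)$.

For condition 4, let $\mathcal G_n$ be generated by $\mathcal H$, $\theta$, the $\nu_t$ with $t<n$, and the $\epsilon_j+s_j$ with $j\le n$. By Lemma 3(b) and (12), $a_n$ is $\mathcal G_n$-measurable. Put
$$\bar\nu_n=\mathbb E[\nu_n|\mathcal G_n],\qquad X_n=\sum_{j\le n}(M\Lambda^{j-n})^\top r_j,\qquad X_n'=\sum_{j\le n}M_{j,n}^\top\epsilon_j .$$
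For $n\ge p$ and $j\le n$, the covariance of $\epsilon_j+s_j$ with each of $\sqrt T\nu_n$ and $X_n'$ is $M_{j,n}$. So the Gaussian vector $\sqrt T\nu_n-X_n'$ is independent of $\mathcal G_n$, and $\sqrt T\bar\nu_n=\mathbb E[X_n'|\mathcal G_n]$.

Now $X'_n$ lies within $L^2$-distance $cT^{-1/4}$ of the $\mathcal G_n$-measurable vector $\sum_{j\le n}M_{j,n}^\top(\epsilon_j+s_j)$. Also $\mathbb E\|X_n-X_n'\|^2\le c\lambda^n+c_h/T$ for $n\ge p$. It follows that $\mathbb E\|X-\sqrt T\bar\nu\|_T^2\le c_hT^{-1/2}$.

The matrix in condition 4 equals
$$\rho_0(a,X)=\rho_0(a,X-\sqrt T\bar\nu)-\sqrt T\rho_0(a,\nu-\bar\nu)-\sqrt T\rho_0(r,\nu)+\sqrt T\rho_0(\tilde r,\nu).$$
On $\{\|a\|_T\le c\}$, the first three terms are $O_P(T^{-1/4})$. For the second term this is Lemma 2, since the conditional covariance of $\nu_n$ is at most $T^{-1/2}I$. The last term has norm at most $T^{-1/8}$ on a pass. ∎

**Proposition 4.** *For all small $h$, and all $T$ large enough given $h$, every attack satisfies*
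$$\mathbb E\Big[\sum_{n<T}\|\phi_n\|^2+b'-b\Big]\le\Big(\Delta-\frac{\mu_0}2\Big)T+c_h\|g_0\|^2.\tag{14}$$
*Without attack, there is $\beta=\beta(h)<1$ such that*
$$\mathbb E_0\log\frac{b'}b\ge\frac h2-ch^2,\qquad \mathbb E_0\sqrt{\frac b{b'}}\le\beta,\qquad \mathbb E_0\sum_{n<T}\|\phi_n\|^2\le\frac{h\|\Phi\|_2^2}{\kappa'^2}+c_h\frac{1+\|g_0\|^4}{\sqrt T}.\tag{15}$$

*Proof.* Let $\mathbf 1_n$ indicate that (13) is used at time $n$. By (3), $\phi=\phi'+\phi''$, where
$$\phi_n'=\mathbf 1_n(D\tilde\epsilon)_n-(D\epsilon)_n,\qquad \phi_n''=\mathbf 1_n\big(FA_2^n\tilde g_0+(\Phi\theta+e'+e'')_n\big)-FA_2^ng_0 .$$
The choice of $e''$ gives $\mathbb E\sum_n\|\phi_n''\|^2\le c\|g_0\|^2+c_h\sqrt T$. Since $D$ is stable and strictly causal, the abort rule gives $\|\phi'\|_T^2\le cW$. Here $W=1+\|\epsilon\|_T^2+\|\Psi\theta\|_T^2$, which tends to $1+m$ in $L^2$.

We bound $\|\phi'\|_T^2+(b'-b)/T$ on three events.

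*Failure.* The quantity is at most $cW-\mu/(2h)$. For small $h$, its positive part has expectation $o(1)$.

*A pass with an atypical pair.* This event contributes $o(1)$, by Proposition 3 and uniform integrability.

*A pass with a typical pair.* Let $\mathcal A$ be generated by $\mathcal H$, $\nu$, and the whole sequence $r$. By Lemma 3(b), both $\tilde r$ and this event are $\mathcal A$-measurable. On the event, $\phi'_n=(Da)_n$ for $n<T$.

View $\Psi$ as a finite convolution matrix. Given $\mathcal A$, the key $\theta$ is Gaussian, with mean $\sigma^2(I+\sigma^2\Psi^\top\Psi)^{-1}\Psi^\top r$ and covariance at most $\sigma^2I$. So $\hat\ell$ is conditionally Gaussian, with mean
$$\bar\ell=\langle\Psi,\Upsilon\rangle-\sum_{i,j}\operatorname{tr}\big(\Upsilon_i^\top\rho_{i-j}(\tilde r,r)\Psi_j\big)+o(1).$$
The error term collects the effect of $\sigma^2\to0$ and finitely many boundary terms of size $O(T^{-1/4})$. In particular $|\bar\ell|\le c$. Since $\tilde r$ is white, the conditional variance of $\hat\ell$ is at most $(1+o(1))/(\sigma^2T)$. That of $Z$ is thus at most $(1+o(1))h$.

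Along any subsequence from Proposition 2, $\bar\ell\to\langle(I-U)\Psi,\Upsilon\rangle$. Hence (11) implies, uniformly over typical pairs,
$$\|Da\|_T^2+\mu(1-\bar\ell/\kappa')\le\Delta-\mu_0+o(1).$$
Moreover $\exp(\bar Z)\le\exp(Z)+16Z^4$. The Gaussian moment formulas give
$$\mathbb E[b'/b\,|\,\mathcal A]\le1+h(1-\bar\ell/\kappa')+ch^2+o(1).$$
Since $hb=(1+o(1))\mu T$, our quantity has conditional mean at most $\Delta-\mu_0+ch+o(1)$ on this event.

Taking $U=I$ in (11) shows that $\Delta-\mu_0>0$, so the same bound holds for the unconditional mean. Now (14) follows from $\|\phi\|_T^2\le(1+h)\|\phi'\|_T^2+(1+1/h)\|\phi''\|_T^2$.

Without attack, $\sigma^{-2}\langle\Psi\theta,\Upsilon\theta\rangle_T\to\langle\Psi,\Upsilon\rangle$ in probability. Also $\langle\epsilon,\Upsilon\theta\rangle_T$ is Gaussian given $\theta$. So $Z$ converges in law to $\mathcal N(h/2,\,h\|\Upsilon\|_2^2)$. For this limit, $\mathbb E\exp(-Z/2)\le\exp(-h/8)$, and clipping changes $\mathbb EZ$ and $\mathbb E\exp(-Z/2)$ by at most $ch^2$. Failures have probability $o(1)$ and $\log(b'/b)$ is bounded, so the first two bounds of (15) follow.

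For the third bound, note that $\phi=\Phi\theta+e'+e''$ before an abort, and $\sum_n\|e_n''\|^2\le c\|g_0\|^4/\sqrt T$. An abort has probability at most $\exp(-cT)$, and the steps after it cost at most $c(\|g_0\|^2+T\|\epsilon\|_T^2)$. ∎

### B. The Switching Policy

Fix a large $b_*$, and put $T_*=\lceil hb_*/\mu\rceil$ and $b_0=256b_*$. The policy starts with credit $b_0$ and follows two rules.

- While $b\ge b_*$, it runs epochs.
- When $b<b_*$ for the $j$th time, it uses the secure mode for $2^jT_*$ steps and then resets the credit to $b_0$. We call this a *quarantine*.

**Theorem 1.** *In Case 1 there is a policy with $\sup_N\mathcal E(N)<\infty$ and $\mathcal R(N)\le O(\log N)$. In Case 2, for every $\gamma>0$ there is a policy with*
$$\mathcal E(N)\le\Big(\frac2{\kappa^2}+\gamma\Big)\log N+O(1),\qquad \mathcal R(N)\le O(\log N).$$
*Without attack, each of these policies spends a finite expected number of steps in the secure mode.*

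*Proof.* Call epochs and quarantines *segments*. Segment $i$ starts at time $t_i$ with history $\mathcal H_i$. Its length is determined by $\mathcal H_i$ and is at least $T_*$. By (3),
$$\mathbb E[\|g_{t_{i+1}}\|^4|\mathcal H_i]\le c+c\lambda^{T_*}\|g_{t_i}\|^4 .$$
Let $\alpha_i\in[0,1]$ be $\mathcal H_i$-measurable weights with $\alpha_{i+1}\le\Omega\alpha_i$, where $1\le\Omega\le T_*$. For large $T_*$ we get $\mathbb E\alpha_{i+1}\|g_{t_{i+1}}\|^4\le c\Omega\mathbb E\alpha_i+\frac12\mathbb E\alpha_i\|g_{t_i}\|^4$. Since $g$ starts at zero, summing gives
$$\sum_i\mathbb E\alpha_i(1+\|g_{t_i}\|^4)\le c\Omega\sum_i\mathbb E\alpha_i.\tag{16}$$
Also by (3), the first $k$ steps of a quarantine have conditional expected excess cost at most $\Delta k+c\|g_{t_i}\|^2$.

Let $N_e$ and $N_q$ count the epochs and quarantines that start before time $N$. Then $N_q\le1+\log_2N$. Let $b_{\rm last}$ be the credit after the last of these epochs.

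*Under attack.* Sum (14) over these epochs, and add the quarantine steps before $N$. The credit increments sum to at least $b_{\rm last}-b_0(1+N_q)$. The last epoch may run past $N$, but its length $T$ satisfies $\Delta T\le b_{\rm last}$ when $h$ is small. Using (16) with $\alpha_i=\mathbf 1\{t_i<N\}$ and $\Omega=1$, we obtain
$$\mathbb E\sum_{n<N}\|\phi_n\|^2-\Delta N\le b_0\mathbb E(1+N_q)-\tfrac12\mu_0T_*\mathbb EN_e+c_h\mathbb E(N_e+N_q).$$
The constant $c_h$ does not depend on $T_*$. For large $T_*$, the right side is therefore $O(\log N)$, uniformly over attacks.

*Without attack.* Between resets, $b^{-1/2}$ contracts by $\beta$ per epoch in conditional mean. By the maximal inequality, each run of epochs ends in a quarantine with probability at most $\sqrt{b_*/b_0}=1/16$. So the $j$th quarantine occurs with probability at most $16^{-j}$, and the expected total length of the quarantines is finite.

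Give weight $T^{-1/2}$ to an epoch of length $T$, and weight $1$ to a quarantine. The contraction shows that $\sum_i\mathbb E_0\alpha_i<\infty$. Consecutive weights have ratio at most $\sqrt{3T_*}$, because an epoch followed by a quarantine has length at most $3T_*$. Thus (15) and (16) give
$$\mathcal E(N)\le\frac{h\|\Phi\|_2^2}{\kappa'^2}\,\mathbb E_0N_e+O(1).$$
In Case 1, $\Phi=0$ and the energy is bounded.

For Case 2, note that an epoch adds at most $\mu T/h$ to the credit, so $b_{\rm last}\le2(b_0+\mu N/h)$. Resets only raise the credit. Summing the first bound of (15) therefore gives
$$(h/2-ch^2)\,\mathbb E_0N_e\le\log N+O(1).$$
Choose $\kappa'$ close to $\kappa$, then $h$ small, and then $b_*$ large.

Finally, aborts add at most $T\exp(-cT)\le cT^{-1/2}$ expected secure steps per epoch. This is summable in expectation. ∎

## VI. Lower Bounds on the Watermark Energy

### A. Filtering Attacks

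Fix $U\in\mathcal U$ and a window $[n_0,n_1)$. Let $\mathsf U$ be convolution by $U$ restricted to the window, which is a contraction. The attacker draws a Gaussian sequence $\omega$ on the window with covariance $I-\mathsf U\mathsf U^\top$. It is honest before $n_0$, and on the window it uses
$$a=(\mathsf U-I)(\epsilon+\Gamma e)+\omega .$$
This sequence takes values in $\mathcal V_1^\perp\subset\mathcal V_0^\perp$, so Lemma 3(c) allows it.

Put $\epsilon^\circ=\mathsf U\epsilon+\omega$ and $f=(\mathsf U-I)\Gamma e$ on the window. Then $\epsilon^\circ$ is i.i.d. $\mathcal N(0,I)$, and
$$\tilde\epsilon=\epsilon^\circ+f,\qquad \phi=D(\epsilon^\circ-\epsilon)+Df+e.\tag{17}$$

Let $\mathrm P_0$ and $\mathrm P_U$ be the laws of the controller's seed and of $\tilde\epsilon$ before time $n_1$, without and with this attack. The shift $f_n$ is a function of that seed and of the earlier $\tilde\epsilon_k$. The chain rule for relative entropy gives
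$$\mathrm{KL}(\mathrm P_0\|\mathrm P_U)=\tfrac12\,\mathbb E_0\sum_{n_0\le n<n_1}\|f_n\|^2.\tag{18}$$

The sequence $\epsilon^\circ-\epsilon$ has the Toeplitz covariance $2I-\mathsf U-\mathsf U^\top\preceq4I$. By Gaussian concentration, for fixed $\gamma>0$ and large $k$,
$$\Big|\frac1k\sum_{n_0\le n<n_0+k}\|(D(\epsilon^\circ-\epsilon))_n\|^2-d(U)\Big|\le\gamma\tag{19}$$
except with probability exponentially small in $k$.

In Case 2, $P_1\Gamma$ is stable because $P_1\bar C$ annihilates $\mathcal X_u$. Moreover $f=(\mathsf U-I)P_1\Gamma e$.

### B. The Order of Growth

**Theorem 2.** *Suppose that a policy has $\limsup_N\mathcal R(N)/N\le0$. In Case 2, $\liminf_N\mathcal E(N)/\log N>0$. In Case 3, $\liminf_N\mathcal E(N)/N>0$.*

*Proof.* Take $U=I-2P_i$, with $i=1$ in Case 2 and $i=2$ in Case 3. Then $d(U)=d_i>\Delta$ and $f=-2P_i\Gamma e$. In Case 3, $f=0$.

Let $n_0=\lfloor\gamma n_1\rfloor$ and $E=\{\sum_{n<n_1}\|e_n\|^2\le\gamma n_1\}$. By (17) and (19), the expected excess cost up to time $n_1$ is at least
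$$(\mathrm P_U(E)-o(1))(d_i-c\sqrt\gamma)\,n_1.$$
Fix $\gamma$ small. The hypothesis on $\mathcal R$ then gives $\gamma'>0$ with $\mathrm P_U(E)\le1-\gamma'$ for all large $n_1$.

In Case 3, $\mathrm P_U=\mathrm P_0$, and so $\mathcal E(n_1)\ge\gamma'\gamma n_1$.

In Case 2, we need only consider large $N$ with $\mathcal E(N)\le\log N$. Then $\mathrm P_0(E)=1-o(1)$ uniformly over $\sqrt N\le n_1\le N$. By Pinsker's inequality, (18) is at least $\gamma'^2$ for each such window. There are at least $c\log N$ disjoint windows of this form. Summing (18) over them gives
$$c\log N\le2\,\mathbb E_0\sum_{n<N}\|(P_1\Gamma e)_n\|^2\le2\|P_1\Gamma\|_\infty^2\,\mathcal E(N).\qquad∎$$

### C. The Optimal Constant

A controller that identifies $U$ could invert it and profit from the reports. To obtain the sharp constant, the attacker must notice this and stop. A rank condition ensures that it can. Let $P_u$ be the orthogonal projection onto $(\bar C\mathcal X_u)^\perp$, and let $m'$ be its rank. If $A_c$ is stable, then $P_u=I$.

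**Theorem 3.** *In Case 2, suppose that $P_u\Gamma(z)$ has full column rank for all $|z|=1$. Then every policy with $\mathcal R(N)\le N^{o(1)}$ satisfies*
$$\liminf_N\mathcal E(N)/\log N\ge2/\kappa^2 .$$

*Proof.* Fix $U\in\mathcal U$ with $d(U)>\Delta$, and attack on $[0,N)$. Let $\gamma>0$ be small and $N$ large. Constants $c$ do not depend on $\gamma$.

Put $s=P_u\Gamma e$, so that $f=(\mathsf U-I)s$. The filter $P_u\Gamma$ has a stable realization, whose state we denote by $\xi^s$. Truncate $e$ at time $n$, and apply Parseval's identity and the rank condition. This gives
$$\sum_{k<n}\|e_k\|^2\le c\sum_{k<n}\|s_k\|^2+c\|\xi^s_n\|^2.\tag{20}$$

By Lemma 3(b), the attacker can compute
$$Y_n=\sum_{k<n}\big(\|P_u\epsilon_k+s_k\|^2-m'\big).$$
Let $n_*=\lceil N^\gamma\rceil$. Let $\mathcal B$ be the event that, for all $n\in[n_*,N]$, (19) holds with $k=n$ and
$$\Big|Y_n-\sum_{k<n}\|s_k\|^2\Big|\le\frac12\sum_{k<n}\|s_k\|^2+\gamma n.\tag{21}$$
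The vector $s_k$ is determined by the seeds and the innovations before time $k$. Chi-square concentration and the two supermartingales $\exp\sum_k(\pm\frac12\epsilon_k^\top s_k-\frac18\|s_k\|^2)$ show that $\mathrm P(\mathcal B)\ge1-N^{-2}$.

Let $\tau$ be the first $n\in[n_*,N)$ with $Y_n>2\gamma n$, and let $\tau=N$ if there is none. We claim that on $\mathcal B\cap\{\tau\ge2n_*\}$,
$$\sum_{k<\tau}\|\phi_k\|^2\ge(d(U)-c\sqrt\gamma)\,\tau.\tag{22}$$

We may assume that the left side is at most $d(U)\tau$. Applying (21) at time $\tau-1$ gives $\sum_{k<\tau-1}\|s_k\|^2\le6\gamma\tau$. Since $D$ is strictly causal, $\sum_{k<\tau}\|(Df)_k\|^2\le c\gamma\tau$. By (17) and (19), $\sum_{k<\tau}\|e_k\|^2\le c\tau$, and hence $\sum_{k<\tau}\|\xi_k^s\|^2\le c\tau$.

So some $n\in[(1-\gamma)\tau,\tau)$ has $\|\xi_n^s\|^2\le c/\gamma\le\gamma\tau$. Now (20) gives $\sum_{k<n}\|e_k\|^2\le c\gamma\tau$. Applying (17) and (19) up to time $n$ proves (22).

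Consider the modified attack that reports zero in the vulnerable block from time $\tau$ on. Condition on both seeds and on the innovations before $\tau$. Then $x_\tau$ is Gaussian with covariance $\Sigma_X$, and the only further information comes from the secure sensors. The res, prediction error covariance follows their Riccati recursion. Because $(A,C_2)$ is detectable and $\Sigma_W\succ0$, it converges exponentially to the steady-state value $\Sigma_2$ [18]. By (3), $\operatorname{tr}F(\Sigma_2-\Sigma_X)F^\top=\Delta$.

The steps from $\tau$ on therefore have expected excess cost at least $\Delta\mathbb E(N-\tau)-c$. Together with (22), this yields
$$\mathcal R(N)\ge(d(U)-\Delta-c\sqrt\gamma)\,\mathbb E\tau-cn_* .$$
For small $\gamma$, it follows that $\mathrm P(\tau=N)\le N^{-1+2\gamma}$.

Return to the unmodified attack, under which $\tau$ is the same. Let $E=\{\sum_{n<N}\|e_n\|^2\le\log^2N\}$. On $E\cap\mathcal B$, (21) forces $\tau=N$. Hence $\mathrm P_U(E)\le2N^{-1+2\gamma}$.

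We need only consider $N$ with $\mathcal E(N)\le(2/\kappa^2)\log N$, and for these $\mathrm P_0(E)\to1$. By (18) and the data processing inequality,
$$\tfrac12\|(I-U)\Gamma\|_\infty^2\,\mathcal E(N)\ge\mathrm P_0(E)\log\frac1{\mathrm P_U(E)}-\log2\ge(1-2\gamma-o(1))\log N .$$
Let $\gamma\to0$. Finally, let $U$ tend to a minimizer of (9) along the segment joining it to $I-2P_1$. Away from the minimizer, $d(U)>\Delta$ on this segment. ∎

Theorems 1 and 3 identify $2/\kappa^2$ as the optimal constant. We close this section by showing that the logarithm in the attack regret cannot be removed in general.

**Proposition 5.** *Suppose there is no secure sensor. If a policy has $\mathcal E(N)=O(N^{1-\gamma})$ for some $\gamma>0$, then $\liminf_N\mathcal R(N)/\log N>0$.*

*Proof.* The attacker draws its own i.i.d. $\mathcal N(0,I)$ sequence $\epsilon'$. It simulates $x'_{n+1}=Ax'_n+L\epsilon'_n$ from $x_0'=0$, and reports $Cx_n'+S\epsilon_n'$. Then $u$ and $\check x$ are independent of $g$.

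Completing the square for $\check x_{n+1}=A\check x_n+Bu_n$ gives $\sum_n\|H^{1/2}(u_n-K\check x_n)\|^2\ge\sum_nu_n^\top Ru_n$. By (2), it follows that $\mathbb E\sum_{n<N}\|u_n\|^2\le c(\mathcal R(N)+c)$.

The difference $\tilde x-x'$ is the response of the stable system $(A-L\bar C,B)$ to $u$, and $\tilde\epsilon=\epsilon'-\bar C(\tilde x-x')$. So the attacked law has relative entropy at most $c(\mathcal R(N)+c)$ with respect to $\mathrm P_0$.

We need only consider $N$ with $\mathcal R(N)\le\log N$. Since $e=H^{1/2}u-F(\tilde x-x')-D\epsilon'$, the event $\{\sum_{n<N}\|e_n\|^2\ge\Delta N/2\}$ has probability $1-o(1)$ under the attack. Under $\mathrm P_0$ it has probability $O(N^{-\gamma})$. Data processing gives $c(\mathcal R(N)+c)\ge(\gamma-o(1))\log N$. ∎

## VII. Examples

**Lane keeping.** Suppose $(A,C_2)$ is observable. Then $G$ annihilates $\mathcal V_0^\perp$, so $d_1=0$ and we are in Case 1. The proof then only needs $U$ to fix $\mathcal V_0$, so both keys can be dropped. The lane keeping model of [1] has such a secure sensor. With Gaussian noise and both sensors read, a deterministic switching rule therefore gives bounded excess cost without attack and logarithmic attack regret.

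**One output and no secure sensor.** Let $A$ be stable and $m=1$. Suppose that the plant has a nonzero transfer function and that $A_c$ has no eigenvalue on the unit circle. Then $\mathcal V_2=\mathbb R$ and $d_2=0$.

The pair $(A_c,\bar C)$ is detectable, since $A_c+L\bar C=A+BK$. Hence $d_1=0$ if $A_c$ is unstable, and $d_1=4\Delta$ otherwise. The least energy is thus bounded for an unstable compensator and logarithmic for a stable one. For these plants, the criterion found in [2] for replay attacks also governs arbitrary attacks.

Both possibilities occur. Take $A=\operatorname{diag}(\frac12,-\frac12)$, $B=\begin{bmatrix}1&1\end{bmatrix}^\top$, $C=\begin{bmatrix}1&t\end{bmatrix}$ with $t>0$, and $R=\Sigma_\zeta=1$. Choose $Q$ and $\Sigma_W$ so that the Riccati solutions are $\Pi=I$ and $\Sigma_X=\operatorname{diag}(1,t^{-2})$. Both choices are positive definite, and
$$A_c=\frac16\begin{bmatrix}1&1-t\\(1-t)/t&-1\end{bmatrix}$$
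has eigenvalues $\pm\frac16\sqrt{t+1/t-1}$. The least energy is logarithmic when $t+1/t<37$, and bounded when $t+1/t>37$.

**A scalar plant.** Let $0<|A|<1$ and $BC\ne0$, with no secure sensor. Then $|A_c|<|A|$, so we are in Case 2, and the rank condition holds. Here $d(U)=2\Delta(1-U(A))$, so the constraint in (9) is $1-U(A)\ge\frac12$. The maximum principle, applied to $(1-U(z))/(1-A_cz)$, gives
$$\kappa\ge\frac{|\bar C\bar B|}{2(1-AA_c)} .$$
If $AA_c\le\frac12$, then $U(z)=1-(1-A_cz)/(2-2AA_c)$ is a Schur function and attains this bound. In that case the optimal coefficient of $\log N$ is
$$\frac2{\kappa^2}=\frac{8\,(R+B^2\Pi)\,(C^2\Sigma_X+\Sigma_\zeta)\,(1-AA_c)^2}{B^2C^2}.$$

## VIII. Conclusion

For a known LQG system, we determined the watermark energy needed to stay within $O(\log N)$ of the secure sensors' cost under every causal attack that does not see the inputs. In the three cases treated, it is bounded, logarithmic, or linear. Under a rank condition, we also found the optimal logarithmic constant.

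The classification leaves open the equalities $\Delta=d_1$ and $\Delta=d_2$, and the range $d_2<\Delta<d_1$ when the compensator has poles on the unit circle. The optimal constant without the rank condition is also open.

The guarantees concern expected cumulative cost and do not bound peak excursions. Their additive constants come from a compactness argument and are not explicit. The second key relies on exact arithmetic, because it is stored in exponentially small components of one vector. Finite precision, model error, and non-Gaussian noise remain for future work.
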